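\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\top{\mathsf T}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Subexponential randomized evaluation complexity of well-conditioned generalized variational inequalities with exponentially bounded curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A generalized variational inequality in $\mathbb R^n$ with a globally Lipschitz and strongly monotone pair $(f,g)$ has exactly one solution. This paper studies how many evaluations of the pair are needed to approximate it when $g^{-1}$ is not available and the Jacobians are Lipschitz continuous. Newton continuation has a bound linear in the Kantorovich number $h$, and exhaustive search has a bound exponential in $n$. For every $\varepsilon\in(0,1]$, we give a randomized method which reaches the region of Newton convergence with $O(n^2e^{\varepsilon n}h^{\theta})$ expected evaluations. Here $\theta\le6n^{-\gamma}$, and $\gamma>0$ depends only on $\varepsilon$ and the condition number of the pair. For a fixed condition number and $h\le2^{O(n)}$, this gives $\exp(O(n\log\log n/\sqrt{\log n}))$ evaluations over any closed convex set. Only evaluations are counted, and the gain is asymptotic in $n$.\vspace{3mm}

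\noindent{\bf Key words:}\hspace{2mm} Generalized variational inequality, Strongly monotone pair, Evaluation complexity, Continuation method, Quantitative differentiation.\vspace{3mm}

\noindent{\bf Mathematics Subject Classifications (2020):}\hspace{2mm} 65K15, 90C33, 65H20, 68Q25
\end{abstract}

\section{Introduction}

Strong monotonicity plays two roles in the theory of variational inequalities (VIs). It gives a unique solution, and for Lipschitz data it makes the projection method converge at a rate independent of the dimension (see \cite{FP03}).

For the generalized variational inequality (GVI) of Noor \cite{Noor88}, which involves a pair of mappings $(f,g)$, the first role is well understood. Pang and Yao \cite{PY95} proved unique solvability for strongly monotone pairs. Bai, Huang and Zheng \cite{BHZ20}, building on Gowda and Sossa \cite{GS19}, obtained it for weakly homogeneous pairs under strict monotonicity and conditions at infinity, and they named efficient algorithms as a topic for future work. The second role is unclear even for strongly monotone pairs. The reduction to a VI uses $g^{-1}$, and implicit methods such as \cite{He99} solve a nonlinear equation at every step. This cannot be avoided in general: the case $f=g$ contains the inversion of an arbitrary bi-Lipschitz mapping.

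Two classical methods need only values of $f$ and $g$. Newton continuation takes $O(h)$ steps, where the Kantorovich number $h$ is the ratio of the initial residual to the residual at which Newton's method is guaranteed to work. The bounds for damped Newton and modified Gauss--Newton methods are also linear in $h$ \cite{Nes07,PT20}. Exhaustive search needs no smoothness, but its bound is $2^{\Theta(n)}$ even at a fixed condition number. Thus, when $h=2^{\Theta(n)}$, all these guarantees are exponential. For Brouwer fixed points, where existence comes from degree theory alone, exponentially many evaluations are necessary \cite{HPV89,Rub16}. Lower bounds for nonlinear systems based on zero-chains, such as those in \cite{YG26}, concern at most as many steps as there are variables, and do not address this range.

In this paper we show that the exponential cost can be avoided in this range. We assume that the pair is Lipschitz and strongly monotone on the whole space, and that its Jacobians are Lipschitz. There are three parts.
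\begin{itemize}
\item We introduce a sampling step with $e^{\varepsilon n/2}\,{\rm poly}(n)$ evaluations. It halves the residual of a bi-Lipschitz equation for most right-hand sides, at any scale where the \emph{inverse} mapping is nearly affine in Gaussian mean square.
\item We prove that, for a Gaussian right-hand side, with high probability only a bounded number of the first $n^{1/4}\lceil\log_2n\rceil$ scales are exceptional for this step. The bound depends on $\varepsilon$ and the condition number, and not on $n$.
\item We give a recursive continuation method which exploits this bound. It reduces the dependence on $h$ to $h^\theta$ with $\theta\le6n^{-\gamma}$, at the price of a factor $e^{\varepsilon n}$ (Theorem \ref{main}). For a fixed condition number and $\log h\le n^{1+o(1)}$, the expected number of evaluations needed to reach the region of Newton convergence is $e^{o(n)}$.
\end{itemize}
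We know of no earlier subexponential bound in this range.

The principle that a Lipschitz mapping is nearly affine at most scales is quantitative differentiation, due to Dorronsoro \cite{Dor85} and Jones \cite{Jon88}. Hyt\"onen and Naor \cite{HN19} constructed the affine approximations from the heat flow, as we do. Revealing a Gaussian vector gradually is a standard device, familiar from stochastic localization \cite{Eld13}. What we add is the use of these ideas for an inverse which cannot be evaluated, and the recursion.

The paper is organized as follows. Sect. \ref{s2} collects notation and tools, and Sect. \ref{s3} discusses the classical methods. Sects. \ref{s4}, \ref{s5} and \ref{s6} contain the three parts above. In Sect. \ref{s7} we apply them to GVIs and their subcases. Sect. \ref{s8} concludes.

\section{Preliminary}\label{s2}

Let $H=\mathbb R^n$ with the Euclidean norm. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. For a random vector $X$ we write $\|X\|_2:=(\E\|X\|^2)^{1/2}$. The letter $Z$, with or without indices, denotes a standard Gaussian vector in $H$.

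\subsection{Generalized variational inequalities}

Let $K\subseteq H$ be nonempty, closed and convex, with projection $\Pi_K$. The problem GVI$(f,g,K)$ asks for $x^*\in H$ such that
$$g(x^*)\in K,\qquad\langle f(x^*),v-g(x^*)\rangle\ge0\quad\forall v\in K.$$
Its solutions are the zeros of the natural mapping
$$\Phi(x):=g(x)-\Pi_K[g(x)-f(x)].$$
We use the following assumptions, with known constants $\chi\ge1$ and $M>0$.
\begin{description}
\item[\rm(A1)] $f,g:H\to H$ are $1$-Lipschitz, and for all $x,x'\in H$,
$$\langle f(x)-f(x'),g(x)-g(x')\rangle\ge\chi^{-1}\|x-x'\|^2.$$
\item[\rm(A2)] $f$ and $g$ are differentiable, and their Jacobians are $M$-Lipschitz.
\end{description}
The constant $1$ in (A1) is a normalization, obtained by rescaling $x$. We call $\chi$ the \emph{condition number}. An \emph{evaluation} returns $(f(x),g(x))$ exactly. The set $K$ is known, and other computations are not counted.

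\begin{lemma}\label{nat}
Under {\rm(A1)}, for all $x,x'\in H$,
$$(2\chi)^{-1}\|x-x'\|\le\|\Phi(x)-\Phi(x')\|\le2\|x-x'\|.$$
\end{lemma}
\begin{proof}
Let $\Delta$ denote the difference of the values at $x$ and $x'$. The vector $\Phi-f$ is normal to $K$ at $g-\Phi$, so $\langle\Delta\Phi-\Delta f,\Delta g-\Delta\Phi\rangle\ge0$. Hence
$$\chi^{-1}\|\Delta x\|^2+\|\Delta\Phi\|^2\le\langle\Delta\Phi,\Delta f+\Delta g\rangle\le2\|\Delta\Phi\|\,\|\Delta x\|,$$
which gives both inequalities.
\end{proof}

\subsection{Halving problems}

By Lemma \ref{nat}, the mapping $R:=\Phi/2$ satisfies
\begin{equation}\label{bil}
\kappa^{-1}\|x-x'\|\le\|R(x)-R(x')\|\le\|x-x'\|\quad\forall x,x'\in H
\end{equation}
with $\kappa=4\chi$. Any $R:H\to H$ satisfying \eqref{bil} has closed range, and open range by invariance of domain. So it has an inverse $S:H\to H$, and
\begin{equation}\label{inv}
\|y-y'\|\le\|S(y)-S(y')\|\le\kappa\|y-y'\|.
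\end{equation}

\begin{definition}
A halving problem at scale $r>0$ consists of $x,y\in H$ with $\|R(x)-y\|\le r$. It asks for $x'$ with $\|R(x')-y\|\le r/2$. A local solver of radius $\rho>0$ and cost $Q\ge1$ solves every halving problem with $r\le\rho$, using at most $Q$ evaluations.
\end{definition}

\subsection{Gaussian measures}

We use the following standard facts (see \cite{Bog98,Led01}).
\begin{description}
\item[\rm(G1)] If $\P(Z\in G)\ge1/2$, then $\P(\dist(Z,G)>s)\le e^{-s^2/2}$ for $s\ge0$.
\item[\rm(G2)] If $\psi:H\to\mathbb R$ is $L$-Lipschitz, then $\E e^{s(\psi(Z)-\E\psi(Z))}\le e^{s^2L^2/2}$ for $s\in\mathbb R$.
\item[\rm(G3)] Let $\Psi:H\to H$ be Lipschitz, with Hermite expansion $\sum_{k\ge0}\Psi_k$, and let $\mu_k:=\|\Psi_k(Z)\|_2^2$. Then $\Psi_0=\E\Psi(Z)$, and $\Psi_1$ is linear with matrix $\E D\Psi(Z)=\E[\Psi(Z)Z^\top]$. For $0\le\eta<1$ and independent $Z,Z'$,
$$\E_Z\big\|\E_{Z'}D\Psi(\sqrt{1-\eta}\,Z+\sqrt\eta\,Z')\big\|_F^2=\sum_{k\ge1}k(1-\eta)^{k-1}\mu_k.$$
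\item[\rm(G4)] If $\varphi:H\to[0,1]$ is measurable and $\E\varphi(\tilde x+\sigma Z)\ge1/2$, then
$$\E\varphi(x+\sigma Z)\ge\tfrac14\exp(-\|x-\tilde x\|^2/\sigma^2).$$
\end{description}
Fact (G4) is the Cauchy--Schwarz inequality, since the likelihood ratio has second moment $\exp(\|x-\tilde x\|^2/\sigma^2)$.

\section{Discussions of the classical methods}\label{s3}

We first record a Newton-type local solver and the two bounds to be improved.

\begin{lemma}\label{local}
Under {\rm(A1)} and {\rm(A2)}, the mapping $R=\Phi/2$ has a local solver of radius $\rho=1/(64\chi^2M)$ and cost $n+1$.
\end{lemma}
\begin{proof}
Let $\kappa=4\chi$ and $D=\kappa r$. Form affine models $\tilde f,\tilde g$ at $x$ by forward differences with step $D/\sqrt n$. Their Jacobians are in error by at most $MD/2$. So the models are in error by at most $MD^2$ on the ball of radius $D$ about $x$, and this ball contains $S(y)$.

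Let $\tilde R$ be half the natural mapping of the models. Since $\Pi_K$ and $I-\Pi_K$ are nonexpansive, $\|R-\tilde R\|\le MD^2$ on the ball. A minimizer $x'$ of $\|\tilde R(\cdot)-y\|$ over the ball thus satisfies $\|R(x')-y\|\le2M\kappa^2r^2$. This is at most $r/2$ when $r\le\rho$.
\end{proof}

For a starting point $x^0$, we define the \emph{Kantorovich number} by
$$h:=\|R(x^0)\|/\rho=32\chi^2M\|\Phi(x^0)\|.$$

\begin{proposition}\label{classic}
Let $R$ satisfy \eqref{bil}. A halving problem at scale $r$ can be solved
\begin{description}
\item[\rm(i)] with at most $(1+4\kappa)^n$ evaluations;
\item[\rm(ii)] with at most $4Qr/\rho$ evaluations, given a local solver of radius $\rho<r$ and cost $Q$.
\end{description}
\end{proposition}
\begin{proof}
For (i), evaluate $R$ on a maximal $(r/2)$-separated subset of the ball of radius $\kappa r$ about $x$. One of its points is within $r/2$ of $S(y)$. For (ii), evaluate $R(x)$ and cut the segment from $R(x)$ to $y$ into $\lceil2r/\rho\rceil$ equal parts. Apply the local solver at scale $\rho$ to their endpoints in turn.
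\end{proof}

The condition number gives no control over $h$, and it does not make $f$ or $g$ monotone.

\begin{example}
Let $n$ be even, let $\Omega$ be skew-symmetric with $\Omega^2=-I$, and let $0<\vartheta<e^{-\pi}$. Define
$$f(x)=g(x)=\tfrac12e^{\phi(\|x\|)\Omega}x,\qquad\phi(s)=\tfrac12\log\frac{s^2+\vartheta^2}{s^2+1}.$$
\end{example}

Since $|s\phi'(s)|\le1$, the mapping $2g$ and its inverse are $2$-Lipschitz, so (A1) holds with $\chi=16$. The pair is weakly homogeneous of degree one, with leading terms $x/2$. However, $M$ is of order $1/\vartheta$, and $g(x)=-x/2$ on the sphere where $\phi=-\pi$.

\section{A halving step derived from Gaussian sampling}\label{s4}

In Sects. \ref{s4}--\ref{s6}, $R$ is any mapping satisfying \eqref{bil}, and $\varepsilon\in(0,1]$ is fixed. Put
$$a:=\frac{\varepsilon}{320000\,\kappa^4},\qquad\delta:=a^2.$$
Let $\ell$ be the least integer such that $\eta:=4^{-\ell}\le\delta/(2\kappa^2)$, and put $B:=2\ell/\eta$. To a scale $r$ we attach $t=t(r)$ and $\sigma=\sigma(r)$ by
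\begin{equation}\label{scale}
r=200\kappa a\sqrt{nt},\qquad\sigma^2=at.
\end{equation}
Note that $4\kappa^2r^2/\sigma^2=\varepsilon n/2$.

The basic operation fits an affine inverse to sampled values. Given a center $c\in H$, draw $q:=\lceil4n^2/a^2\rceil$ independent points $U_i\sim N(c,\sigma^2I)$. Let $\hat\Lambda$ minimize $\sum_i\|U_i-\Lambda(R(U_i))\|^2$ over the mappings
\begin{equation}\label{class}
\Lambda(y)=c+\sigma b+A(y-R(c)),\qquad\|A\|\le\kappa,\quad\|b\|\le\kappa\sqrt n.
\end{equation}
Among minimizers, take the one with least $\|A\|_F^2+\|b\|^2$. We call $\hat\Lambda$ the \emph{fit at $c$}.

\begin{lemma}\label{fit}
Let $U\sim N(c,\sigma^2I)$ be independent of the $U_i$. For every affine $\kappa$-Lipschitz mapping $\Lambda$,
$$\E\|U-\hat\Lambda(R(U))\|^2\le\E\|U-\Lambda(R(U))\|^2+15\kappa^2a^2nt.$$
\end{lemma}
\begin{proof}
Let $V=(V_1,V_2,1)$, where $V_1=(U-c)/\sigma$ and $V_2=(R(U)-R(c))/\sigma$. Then $\|V_2\|\le\|V_1\|$, and so $\E\|V\|^4\le25n^2$. For a given linear part $A$, the mean square error is least when $b=-A\,\E V_2$, whose norm is at most $\kappa\sqrt n$. Hence we may assume that $\Lambda$ has the form \eqref{class}.

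For such $\Lambda$, the mean square error is $\sigma^2\,{\rm tr}(T\Sigma T^\top)$, where $\Sigma=\E VV^\top$, $T=(I,-A,-b)$ and $\|T\|_F^2\le3\kappa^2n$. The empirical error has the same form, with the sample moment matrix $\hat\Sigma$. Since $\E\|\hat\Sigma-\Sigma\|_F\le5n/\sqrt q$, the expected excess error of $\hat\Lambda$ is at most
$$2\cdot3\kappa^2n\sigma^2\cdot5n/\sqrt q\le15\kappa^2a^2nt.\qedhere$$
\end{proof}

\noindent{\bf Procedure} $\textsc{Sample}(x,y,r)$. Make $N:=\lceil4ne^{\varepsilon n/2}\rceil$ independent trials. In each, draw $c\sim N(x,\sigma^2I)$, compute the fit $\hat\Lambda$ at $c$, and set $x':=\hat\Lambda(y)$. Return $x'$ if $\|R(x')-y\|\le r/2$. If no trial succeeds, report failure.\vspace{2mm}

The procedure uses at most $N(q+2)$ evaluations. We now describe where it works.

\begin{definition}
A point $\bar y$ is regular at scale $r$ if there is $\tilde x$ with $\|\tilde x-S(\bar y)\|\le r/4$ such that the fit at a random center $c\sim N(\tilde x,\sigma^2I)$ satisfies
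$$\P\big(\|\hat\Lambda(\bar y)-S(\bar y)\|\le r/4\big)\ge1/2.$$
Let $G(r)$ be the set of these points. The exceptional set at scale $r$ is
$$D(r):=\{y\in H\mid\dist(y,G(r))>r/(16\kappa)\}.$$
\end{definition}

\begin{lemma}\label{works}
If $\|R(x)-y\|\le r$ and $\dist(y,G(r))<r/(8\kappa)$, then {\rm\textsc{Sample}}$(x,y,r)$ fails with probability at most $e^{-n}$.
\end{lemma}
\begin{proof}
Take $\bar y\in G(r)$ with $\|y-\bar y\|<r/(8\kappa)$, and the associated $\tilde x$. Both $\hat\Lambda$ and $S$ are $\kappa$-Lipschitz. So $\|\hat\Lambda(\bar y)-S(\bar y)\|\le r/4$ implies $\|\hat\Lambda(y)-S(y)\|\le r/2$, and then the trial succeeds. Moreover,
$$\|x-\tilde x\|\le\kappa r+r/8+r/4\le2\kappa r.$$
By (G4), each trial succeeds with probability at least $\frac14e^{-\varepsilon n/2}$. The claim follows from the choice of $N$.
\end{proof}

For $t>0$ and $y\in H$, define
$$S_t(y):=\E S(y+\sqrt tZ),\qquad J_t(y):=\E DS(y+\sqrt tZ),$$
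$$\nu_t(y):=\frac1{nt}\,\E\big\|S(y+\sqrt tZ)-S_t(y)-\sqrt t\,J_t(y)Z\big\|^2.$$
Thus $\nu_t(y)$ measures how far $S$ is from an affine mapping. These quantities are used only in the analysis.

\begin{proposition}\label{flat}
Let $t=t(r)$ and $\nu_t(y^0)\le\delta$. Then $\P(y^0+\sqrt tZ\in D(r))\le e^{-\delta n}$.
\end{proposition}
\begin{proof}
Put $d:=a\sqrt{nt}=r/(200\kappa)$, $A:=J_t(y^0)$ and $m:=S_t(y^0)$. The mapping $\Lambda(y):=m+A(y-y^0)$ is $\kappa$-Lipschitz. Let
$$Y:=y^0+\sqrt tZ,\qquad X:=S(Y),\qquad\tilde X:=\Lambda(Y).$$
The hypothesis says that $\|X-\tilde X\|_2\le d$.

First, we show that at most $4\delta n$ singular values $s_i$ of $A$ are less than $1/2$. Let $P$ be the orthogonal projection onto the span of their right singular vectors. Define $X'$ and $\tilde X'$ as above, with $Z$ replaced by the standard Gaussian vector $Z-2PZ$. By \eqref{inv}, $\|X-X'\|\ge2\sqrt t\|PZ\|$, whereas $\|\tilde X-\tilde X'\|\le\sqrt t\|PZ\|$. Hence
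$$\sqrt t\,\|PZ\|\le\|X-\tilde X\|+\|X'-\tilde X'\|.$$
Taking mean squares gives ${\rm rank}\,P\le4d^2/t=4\delta n$.

Second, let $c:=\tilde X+\sigma Z_0$, with $Z_0$ independent of $Z$. We couple $X$ with a sample drawn about $c$. Use coordinates in a basis of left singular vectors of $A$, and put $\beta_i:=a/(a+s_i^2)$. By the first step, $\sum_i\beta_i\le4an+4\delta n\le8an$. The coordinate $c_i$ has mean $m_i$ and variance $\sigma^2/\beta_i$. Gaussian conditioning gives
$$\tilde X_i=c_i-\beta_i(c_i-m_i)+\sigma\sqrt{1-\beta_i}\,(Z_1)_i,$$
where $Z_1$ is standard Gaussian and independent of $c$. If $\beta_i=1$, the coordinate $(Z_1)_i$ is chosen independently of everything else. For $U:=c+\sigma Z_1$ we obtain
$$\E\|U-\tilde X\|^2=\sigma^2\sum_i\Big(\beta_i+\big(1-\sqrt{1-\beta_i}\big)^2\Big)\le2\sigma^2\sum_i\beta_i\le16d^2.$$
Therefore $\|U-X\|_2\le5d$.

Third, let $\hat\Lambda$ be the fit at $c$, computed with fresh randomness. Since $\tilde X=\Lambda(R(X))$,
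$$\|U-\Lambda(R(U))\|_2\le\|U-\tilde X\|_2+\kappa\|U-X\|_2\le9\kappa d.$$
Given $c$, the point $U$ has law $N(c,\sigma^2I)$ and is independent of $\hat\Lambda$. So Lemma \ref{fit} gives $\|U-\hat\Lambda(R(U))\|_2\le10\kappa d$. Since $Y=R(X)$, it follows that
$$\|\hat\Lambda(Y)-X\|_2\le10\kappa d+(\kappa+1)\|U-X\|_2\le20\kappa d.$$

Finally, let $G'$ be the set of values of $Y$ for which
$$\E\big[\|\hat\Lambda(Y)-X\|^2+\|\tilde X-X\|^2\,\big|\,Y\big]\le802\kappa^2d^2.$$
By Markov's inequality, $\P(Y\in G')\ge1/2$. Since $(r/4)^2=2500\kappa^2d^2$, a second use of Markov's inequality shows that every $\bar y\in G'$ is regular, with $\tilde x=\Lambda(\bar y)$. Now $r/(16\kappa)=12.5\sqrt{\delta nt}$, and (G1) completes the proof.
\end{proof}

\section{The number of exceptional scales}\label{s5}

A scale at which $S$ is far from affine raises the conditional mean of $\|J_t\|_F^2$ by a fixed multiple of $n$. This quantity never exceeds $\kappa^2n$, so there can be few such scales.

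\begin{lemma}\label{energy}
For all $t>0$ and $y\in H$,
$$\E\big\|J_{\eta t}\big(y+\sqrt{(1-\eta)t}\,Z\big)\big\|_F^2-\|J_t(y)\|_F^2\ge n\max\{0,\nu_t(y)-\eta\kappa^2\}.$$
The function of $Z$ under the expectation is $2\kappa^2\sqrt{n/\eta}$-Lipschitz.
\end{lemma}
\begin{proof}
Apply (G3) to $\Psi(z):=S(y+\sqrt tz)/\sqrt t$. The left-hand side equals $\sum_{k\ge2}k(1-\eta)^{k-1}\mu_k\ge0$. Also, $n\nu_t(y)=\sum_{k\ge2}\mu_k$ and $\sum_kk\mu_k\le\kappa^2n$. The inequality now follows from
$$1=\int_0^1k(1-s)^{k-1}\,ds\le\eta k+k(1-\eta)^{k-1}.$$
For the second claim, let $s>0$ and $v,v'\in H$. Then
$$J_s(v)-J_s(v')=s^{-1/2}\,\E\big[(S(v+\sqrt sZ)-S(v'+\sqrt sZ))Z^\top\big].$$
Bessel's inequality, applied to each row, gives $\|J_s(v)-J_s(v')\|_F\le\kappa\|v-v'\|/\sqrt s$. Take $s=\eta t$ and use $\|J_s\|_F\le\kappa\sqrt n$.
\end{proof}

\begin{theorem}\label{count}
Let $r>0$, $y^0\in H$ and $Y\sim N(y^0,t(r)I)$, and let $W$ be a positive integer. The probability that $Y\in D(2^{-j}r)$ for more than $B$ indices $j\in\{0,\dots,W-1\}$ is at most
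$$We^{-\delta n}+\ell e^{-\eta n/(8W)}.$$
\end{theorem}
\begin{proof}
Let $t_j:=t(2^{-j}r)=4^{-j}t(r)$. With independent $Z_i$, put
$$Y_j:=y^0+\sum_{0\le i<j}\sqrt{t_i-t_{i+1}}\,Z_i.$$
We may take $Y=\lim_jY_j$. Given $\mathcal F_j:=(Z_i)_{i<j}$, the law of $Y$ is $N(Y_j,t_jI)$. Call $j$ \emph{curved} if $\nu_{t_j}(Y_j)>\delta$. By Proposition \ref{flat}, outside an event of probability at most $We^{-\delta n}$, every $j<W$ with $Y\in D(2^{-j}r)$ is curved.

It remains to count the curved indices. Let $e_j:=\|J_{t_j}(Y_j)\|_F^2\in[0,\kappa^2n]$, and write
$$e_{j+\ell}-e_j=p_j+m_j,\qquad p_j:=\E[e_{j+\ell}\mid\mathcal F_j]-e_j.$$
Since $t_{j+\ell}=\eta t_j$ and $\delta\ge2\eta\kappa^2$, Lemma \ref{energy} gives $p_j\ge0$ for all $j$, and $p_j\ge\eta\kappa^2n$ for curved $j$. Together with (G2), it also gives
$$\E[e^{sm_j}\mid\mathcal F_j]\le\exp(2s^2\kappa^4n/\eta)\quad\forall s\in\mathbb R.$$

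Sum over the indices $j<W$ in one residue class modulo $\ell$. The corresponding $m_j$ are martingale differences, so the Chernoff bound gives
$$\P\Big(\sum m_j\le-\kappa^2n\Big)\le e^{-\eta n/(8W)}.$$
Outside this event, telescoping yields $\sum p_j\le2\kappa^2n$. The class then contains at most $2/\eta$ curved indices. There are $\ell$ classes and $B=2\ell/\eta$, which proves the theorem.
\end{proof}

\section{Complexity derived from recursive continuation}\label{s6}

Theorem \ref{count} does not say which scales are exceptional, and they may vary along a continuation path. To pass an exceptional scale, we follow the path on a finer grid. This can be nested at most $B$ times. We choose the scales so that the recursive calls made at each level are few compared with the reduction in their scale. Define
\begin{equation}\label{theta}
\gamma:=\frac1{4B+8},\qquad\lambda:=\lfloor n^\gamma\rfloor,\qquad\theta:=\min\{1,3/\lambda\}.
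\end{equation}
Then $1/n\le\theta\le6n^{-\gamma}$. Since $1/\eta<8\kappa^2/\delta$, there is an absolute constant $c_0>0$ such that
\begin{equation}\label{gamma}
\gamma\ge\frac{c_0\,\varepsilon^2}{\kappa^{10}\log(2\kappa/\varepsilon)}.
\end{equation}

\begin{theorem}\label{halve}
Let $R$ satisfy \eqref{bil} and have a local solver of radius $\rho$ and cost $Q$. Let $\varepsilon\in(0,1]$. There is a randomized method which solves every halving problem at scale $r>\rho$ with probability one, and whose expected number of evaluations is at most
$$4Q\,e^{\varepsilon n}\,(r/\rho)^\theta.$$
\end{theorem}
\begin{proof}
If $\lambda\le3$, then $\theta=1$ and Proposition \ref{classic}(ii) applies. Suppose that $\lambda\ge4$, and put
$$u:=\lceil\log_2n\rceil,\quad w_i:=\lambda^{i+1}u\ \ (0\le i\le B+1),\quad W:=w_{B+1},\quad N_1:=W2^{W+u}.$$
Then $W\le n^{1/4}u$. Also, $n\ge4^{4B+8}$ and $B>10^{11}$. So each of $\kappa$, $1/\varepsilon$, $1/a$, $1/\delta$, $1/\eta$, $\ell$ and $B+1$ is at most $u$, and $10^{11}<u\le n^{1/100}$. In particular,
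\begin{equation}\label{large}
N_1\le e^{n^{1/3}},\qquad\min\Big\{\delta n,\ \frac{\eta n}{8W},\ \frac{\varepsilon n}2\Big\}\ge\sqrt n,\qquad\frac{W(B+1)}n\le\frac14.
\end{equation}

{\it Part I. The method.} We define $\textsc{Halve}(x,y,r)$ recursively. If $r\le\rho$, it calls the local solver. Otherwise, write $r_j:=2^{-j}r$, and repeat the following round until one is not aborted.
\begin{enumerate}
\item Draw $\xi\sim N(0,t(r_{w_0})I)$, and abort if $\|\xi\|>r_{w_0-u}$. Put
$$Y(\tau):=R(x)+\tau(y-R(x))+\xi,\qquad0\le\tau\le1.$$
Call $z$ an \emph{anchor at $\tau$} if $\|R(z)-Y(\tau)\|\le r_W$.
\item Turn $x$ into an anchor at $0$, by calling \textsc{Halve} with target $Y(0)$ at the scales $r_j$, $w_0-u\le j<W$, in turn.
\item Cut $[0,1]$ into intervals $I$ of length $2^{-w_0-u}$. Run $\textsc{Advance}(0,I)$ on them from left to right, and return the resulting anchor at $1$.
\end{enumerate}
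For $0\le i\le B$, the procedure $\textsc{Advance}(i,I)$ takes an interval $I$ of length $2^{-w_i-u}$ and an anchor $z$ at its left end. It produces an anchor at the right end, or aborts the round, as follows.
\begin{enumerate}
\item[(a)] Let $\tau_0<\dots<\tau_L$ be the grid of spacing $2^{-w_{i+1}-u}$ in $I$, including both ends. For each $k\ge1$, make a \emph{descent}: starting from $z$, call \textsc{Sample} with target $Y(\tau_k)$ at the scales $r_j$, $w_i\le j<w_{i+1}$, in turn, and stop at the first failure.
\item[(b)] Let $k^*$ be the largest $k$ whose descent had no failure, or $0$ if there is none. If $k^*>0$, turn the output of that descent into an anchor at $\tau_{k^*}$, by calling \textsc{Halve} at the scales $r_j$, $w_{i+1}\le j<W$. For $i=B$ no call is needed.
\item[(c)] If $k^*<L$ and $i=B$, abort. Otherwise, run $\textsc{Advance}(i+1,[\tau_{k-1},\tau_k])$ for $k=k^*+1,\dots,L$ in turn.
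\end{enumerate}
Each descent starts from a valid halving problem, because
$$\|R(z)-Y(\tau_k)\|\le r_W+r_{w_i+u}\le r_{w_i}.$$
A returned point $x'$ is correct, because $\|R(x')-y\|\le r_W+\|\xi\|\le r/2$.

{\it Part II. A round is aborted with probability at most $1/2$.} By \eqref{scale}, $\|\xi\|_2\le u\,r_{w_0}$. So Step 1 aborts with probability at most $u^2/n^2$.

Apart from its recursive calls of \textsc{Halve}, a round calls \textsc{Sample} at most $2^{W+u}$ times at each scale, and hence at most $N_1$ times in all. By Lemma \ref{works}, the following holds outside an event of probability at most $N_1e^{-n}$:
\begin{equation}\label{fail}
\text{a failure with target $v$ at scale $r_j$ implies }\dist(v,G(r_j))\ge r_j/(8\kappa).
\end{equation}

Assume \eqref{fail}, and suppose that $\textsc{Advance}(B,I_B)$ aborts. Let $I_0\supset\dots\supset I_B$ be the intervals of the nested calls, and let $b_i$ be the right end of $I_i$. For $1\le i\le B$, the call on $I_i$ was made because the descent with target $Y(b_i)$ failed at some scale $r_{j_i}$ with $w_{i-1}\le j_i<w_i$. Since
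$$\|Y(b_B)-Y(b_i)\|\le r_{w_i+u}<r_{j_i}/(16\kappa),$$
we get $Y(b_B)\in D(r_{j_i})$. The abort itself gives one more index $j_{B+1}$, with $w_B\le j_{B+1}<W$ and $Y(b_B)\in D(r_{j_{B+1}})$. Thus $Y(b_B)$ is exceptional at $B+1$ distinct scales.

The point $b_B$ belongs to a fixed set of at most $2^{W+u}$ values of $\tau$. For each of them, $Y(\tau)$ is Gaussian with covariance $t(r_{w_0})I$, so Theorem \ref{count} applies with $r_{w_0}$ in place of $r$. By \eqref{large}, the total probability of an abort is at most
$$u^2/n^2+N_1e^{-n}+2N_1e^{-\sqrt n}\le1/2.$$

{\it Part III. The cost.} Step 2 makes at most $W$ recursive calls, at scales at most $r_{w_0-u}$. For $i<B$, there are at most $2^{w_i+u}$ calls $\textsc{Advance}(i,\cdot)$. Each makes at most $W$ recursive calls, at scales at most $r_{w_{i+1}}$. So a round makes at most $N_1$ recursive calls. Since $\theta(w_0-u)\ge u$ and $\theta w_{i+1}=3w_i$, their scales $r'$ always satisfy
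\begin{equation}\label{contract}
\sum\Big(\frac{r'}r\Big)^\theta\le W2^{-\theta(w_0-u)}+W\sum_{i=0}^{B-1}2^{u-2w_i}\le\frac{W(B+1)}n\le\frac14.
\end{equation}

Let $C:=4(1+N_1N(q+2)+N_1Q)$. By \eqref{large}, $C\le Qe^{\varepsilon n}$. We show by induction on $\lceil\log_2(r/\rho)\rceil$ that the expected cost at a scale $r>\rho$ is at most $C(r/\rho)^\theta$. Given the past, a recursive call at scale $r'\le r/2$ has expected cost at most $Q+C(r'/\rho)^\theta$. By \eqref{contract}, a round has expected cost at most
$$1+N_1N(q+2)+N_1Q+\tfrac14C(r/\rho)^\theta\le\tfrac12C(r/\rho)^\theta.$$
By Part II, the $k$th round takes place with probability at most $2^{1-k}$. Summing over $k$ completes the induction.
\end{proof}

\begin{remark}
Theorem \ref{halve} does not require $R$ to be differentiable. Smoothness enters only through the local solver. This is why the projection in $\Phi$ causes no difficulty.
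\end{remark}

\section{GVIs and their subcases}\label{s7}

\subsection{The main result}

\begin{theorem}\label{main}
Let $K\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $(f,g)$ satisfy {\rm(A1)} and {\rm(A2)}. Let $x^*$ be the solution of GVI$(f,g,K)$. Let $x^0$ be a starting point with known residual $\Phi(x^0)$ and Kantorovich number $h$. For all $\varepsilon\in(0,1]$ and $\omega\in(0,1)$, there is a randomized method which, with probability one, returns $x$ such that
$$\|\Phi(x)\|\le\omega\|\Phi(x^0)\|\quad\text{and}\quad\|x-x^*\|\le4\chi\omega\|x^0-x^*\|.$$
Its expected number of evaluations is at most
\begin{equation}\label{bound}
16n^2e^{\varepsilon n}h^\theta+(n+1)\lceil\log_2(1/\omega)\rceil,
\end{equation}
where $\theta\le6n^{-\gamma}$ is given by \eqref{theta} with $\kappa=4\chi$.
\end{theorem}
\begin{proof}
We may assume that $\Phi(x^0)\ne0$. Solve halving problems for $R=\Phi/2$ with target $0$ at the scales $2^{-k}\|R(x^0)\|$, $0\le k<\lceil\log_2(1/\omega)\rceil$. At scales at most $\rho$, use Lemma \ref{local}, which gives the second term of \eqref{bound}. At the other scales, use Theorem \ref{halve} with $Q=n+1$. Their total expected cost is at most
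$$\frac{4(n+1)e^{\varepsilon n}h^\theta}{1-2^{-\theta}}\le\frac{8(n+1)}\theta\,e^{\varepsilon n}h^\theta\le16n^2e^{\varepsilon n}h^\theta.$$
The bound on $\|x-x^*\|$ follows from Lemma \ref{nat}.
\end{proof}

\begin{corollary}\label{subexp}
In Theorem \ref{main}, fix $\chi$ and let $n\to\infty$. With a suitable choice of $\varepsilon$, the first term of \eqref{bound} is
\begin{description}
\item[\rm(i)] at most $e^{o(n)}$, if $\log h\le n^{1+o(1)}$;
\item[\rm(ii)] at most $\exp\big(O(n\log\log n/\sqrt{\log n})\big)$, if $\log h\le n(\log n)^k$ for a fixed $k\ge0$.
\end{description}
\end{corollary}
\begin{proof}
In case (i), $\theta\log h\le6n^{1-\gamma+o(1)}=o(n)$ for each fixed $\varepsilon$, and $\varepsilon$ is arbitrary. In case (ii), take $\varepsilon=C_1\log\log n/\sqrt{\log n}$. If $C_1$ is large enough in terms of $\chi$ and $k$, then \eqref{gamma} gives $\gamma\log n\ge(k+1)\log\log n$ for large $n$. Hence $\theta\log h\le6n/\log n$.
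\end{proof}

\subsection{Reducing to subcases}

{\bf I. Generalized complementarity problems.} If $K$ is a closed convex cone with dual cone $K^*$, the problem becomes
$$g(x)\in K,\qquad f(x)\in K^*,\qquad\langle f(x),g(x)\rangle=0.$$
Under (A1) and (A2), the bound \eqref{bound} holds for every such cone. It does not depend on the number of faces.

{\bf II. Nonlinear equations.} Let $F:\mathbb R^n\to\mathbb R^n$ satisfy \eqref{bil} and have an $M$-Lipschitz Jacobian. Taking $f=g=F$ and $K=H$ gives $\Phi=F$ and $\chi=\kappa^2$. Corollary \ref{subexp} then yields the following.

\begin{corollary}
For such $F$, suppose that $\kappa$ is fixed and $M\|F(x^0)\|\le2^{O(n)}$. A randomized method finds $x$ with $\|F(x)\|\le\omega\|F(x^0)\|$, using an expected number of values of $F$ at most
$$\exp\big(O(n\log\log n/\sqrt{\log n})\big)+(n+1)\lceil\log_2(1/\omega)\rceil.$$
\end{corollary}

\section{Conclusion}\label{s8}

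For a smooth, globally Lipschitz and strongly monotone pair with a fixed condition number, the region of Newton convergence can be reached with subexponentially many expected evaluations, even when it is smaller than the initial residual by a factor $2^{O(n)}$. The method uses no inverse of $g$ and works over every closed convex set. The reason is that the inverse of the natural mapping is nearly affine at all but boundedly many of the relevant scales along a random path.

The result has clear limits. The method is randomized, and with our constants it improves on continuation only in extremely high dimension. Among the weakly homogeneous pairs of \cite{BHZ20}, assumption (A1) covers only those of linear growth. We obtain no subexponential bound for arbitrary $h$, or for a condition number growing as a power of $n$, and we do not claim that \eqref{bound} is optimal. It remains to determine how far the range $\log h\le n^{1+o(1)}$ can be extended.

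\end{document}
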